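# Optimal Endogenous Growth with Exhaustible Resources under General Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much patience keeps research and growth going in the model of Aseev, Besov and Kaniovski when research uses the exhaustible resource ($\eta<1$) and has decreasing returns to knowledge ($\theta<1$). With a constant discount rate, research ends at a finite date and output tends to zero. We keep logarithmic utility and allow any positive, nonincreasing, integrable discount function $D$. We prove that a unique optimal policy exists, and we determine optimal knowledge and output at every date, up to factors that depend only on the elasticities. Knowledge stays bounded if and only if $D(t)=O(t^{-1/(1-\eta)})$. If the discount rate is gamma distributed with coefficient of variation $V<1$, output tends to infinity exactly when $V$ exceeds an explicit threshold. Every feasible nondecreasing output path is eventually exceeded by the optimal path for some distribution of discount rates. For a topologically generic distribution, research stops and restarts infinitely often.

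**JEL classification:** C61; O41; Q01; Q32

**Mathematics Subject Classification:** 49J15; 49K15; 91B62

**Keywords:** optimal economic growth, exhaustible resources, gamma discounting, infinite-horizon optimal control

## 1 Introduction

When laboratories draw on the same finite resource as factories, research is both a remedy for scarcity and one of its causes. Aseev, Besov and Kaniovski [1] studied this conflict in a two-sector model of Jones type [9], with a constant population, logarithmic utility and a constant discount rate. They found that optimal growth can last only if research needs no resource ($\eta=1$) and has constant returns to knowledge ($\theta=1$). Research that needs the resource is abandoned at a finite date. Yet unbounded knowledge is always feasible in their economy, and for many parameter values so is unbounded output. How patient must a society be to choose them?

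We answer this question for $\eta<1$ and $\theta<1$, where both conditions of [1] fail. The utility of date $t$ receives a weight $D(t)$, assumed only to be positive, nonincreasing and integrable. Our main result, Theorem 2, gives explicit two-sided estimates for optimal knowledge and output. The constants do not depend on the date, the discount function, the population or the initial stocks. The estimates yield necessary and sufficient conditions on $D$ for unbounded knowledge and for unbounded output.

The answer is simplest when the discount rate is uncertain and gamma distributed, as in Weitzman [16], with coefficient of variation $V<1$. Optimal output then tends to infinity if and only if
$$V^2>(1-\eta)+\frac{(1-\alpha)(1-\theta)}{\kappa},\tag{1}$$
where $1-\alpha$ and $\kappa$ are the output elasticities of the resource and of knowledge. The two obstacles identified in [1] add up, and disagreement about the discount rate can outweigh their sum. The mean rate plays no role in (1).

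The model was developed further in [2, 4], where a jump to another technology is also considered. The effect of resources in the growth-generating sector on balanced growth is examined in [7, 8]. These works use a constant rate of time preference.

The idea that a declining rate can rescue growth is known from the Dasgupta–Heal–Solow–Stiglitz model of capital accumulation. The closest precedent is Pezzey [13], who exhibits a growing path that is optimal under hyperbolic discounting. Related paths with constant savings rates are studied in [3], and Dugan and Trimborn [6] show that hyperbolic discounting lowers the rate of technical progress needed for growth. These results concern particular families of paths or discount functions. We know of no earlier description of the optimum, in either model, for a general discount function.

For general $D$ there is no phase portrait, and the constraint that research be nonnegative may bind infinitely often. We therefore work with differential inequalities that hold whether or not research is active.

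Section 2 states the problem, and Section 3 introduces the quantities in which the answer is expressed. Section 4 reduces the problem to a boundary value problem, which is shown to be solvable in Section 5. Section 6 proves the main estimates. Section 7 applies them to sustainability, and Section 8 concludes.

## 2 The model

Output and knowledge obey
$$Y(t)=A(t)^\kappa[L-L^A(t)]^\alpha R_1(t)^{1-\alpha},\qquad \dot A(t)=A(t)^\theta L^A(t)^\eta R_2(t)^{1-\eta},\quad A(0)=A_0.\tag{2}$$
Here $L^A$ is the part of the population $L$ employed in research, and $R_1$, $R_2$ are the resource flows to production and research. Throughout,
$$\alpha,\eta\in(0,1),\qquad \theta<1,\qquad \kappa,L,A_0,S_0>0.$$
A control $(L^A,R_1,R_2)$ is *admissible* if it is measurable, locally bounded and satisfies
$$0\le L^A<L,\qquad R_1>0,\qquad R_2\ge0,\qquad \int_0^\infty(R_1+R_2)\,dt\le S_0.\tag{3}$$

A *discount function* is a nonincreasing function $D:[0,\infty)\to(0,\infty)$ normalized by $\int_0^\infty D\,dt=1$. The case $D=\rho e^{-\rho t}$ is that of [1]. We call $D$ a *mixture* if
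$$D(t)=\int_{(0,\infty)}e^{-\rho t}\,\mu(d\rho)$$
for a finite measure $\mu$. Mixtures arise when the planner adds up the utilities of people with different discount rates [10], or faces an unknown hazard rate [15]. The weights are attached to calendar dates, so a planner who reconsiders the policy later has no reason to change it.

Problem (P) is to maximize $J=\int_0^\infty D\ln Y\,dt$ subject to (2) and (3). This integral can diverge when $D$ is barely integrable. We therefore call an admissible control with output $Y_*$ *optimal* if, for every admissible output $Y$, the positive part of $D\ln(Y/Y_*)$ is integrable and
$$\int_0^\infty D\ln(Y/Y_*)\,dt\le0.\tag{4}$$
Theorem 1 shows that this is ordinary maximization of $J$ whenever $\int_0^\infty D(t)\ln(2+t)\,dt<\infty$.

Integrability of $D$ cannot be dropped. Reallocating $R_1$ within bounded intervals shows that an optimal $R_1$ must be proportional to $D$.

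## 3 Preliminary discussion

Put
$$\nu=1-\eta,\qquad k=\frac{\kappa}{1-\theta},\qquad B=\frac{A^{1-\theta}}{1-\theta}.$$
Then
$$\dot B=(L^A)^\eta R_2^\nu,\qquad Y=[(1-\theta)B]^k(L-L^A)^\alpha R_1^{1-\alpha}.\tag{5}$$

Numbered constants $c_0,c_1,\dots$ are positive and depend only on $\alpha,\eta,\theta,\kappa$. We write $F\asymp G$ if $F/G$ lies between two such constants. Unnumbered positive constants $c,C$ may depend on all the data, but not on time.

The optimum will be described through the functions
$$\widetilde D(t)=\int_t^\infty\frac{D(u)}{u}\,du,\qquad M(t)=\sup_{0<s\le t}s\,\widetilde D(s)^\nu.\tag{6}$$
To interpret them, give each generation $u$ the share $D(u)\,du$ of the resource, and spread that share evenly over the preceding period $[0,u]$. The resulting flow at date $s$ is $S_0\widetilde D(s)$. If the whole population did research with this flow for $s$ units of time, $B$ would rise by $L^\eta S_0^\nu s\widetilde D(s)^\nu$. Thus $M(t)$ measures the best such program of duration at most $t$.

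**Lemma 1.** *For every discount function and every $t>0$,*
$$tD(t)\le1,\qquad e^{-1}\sup_{u\le t}uD(u)^\nu\le M(t)\le t^\eta,\tag{7}$$
$$\widetilde D(t)\le D(t)\Bigl(1+\ln\frac1{tD(t)}\Bigr),\tag{8}$$
$$\int_t^TD\,du\le\frac{D(t)^\eta}{\eta}\sup_{t<u<T}uD(u)^\nu\qquad(t<T\le\infty).\tag{9}$$

**Proof.** Monotonicity and the normalization give $tD(t)\le1$, $t\widetilde D(t)\le1$ and $\widetilde D(u/e)\ge D(u)$. These imply (7).

With $u=1/D(t)\ge t$ we have $\widetilde D(t)\le D(t)\ln(u/t)+1/u$, which is (8).

If the supremum $N$ in (9) is finite, the left-hand side is at most
$$\int_0^\infty\min\{D(t),(N/u)^{1/\nu}\}\,du=ND(t)^\eta/\eta.\qquad\square$$

The following examples show the range of behavior that the analysis must cover.

**Example 1.** Let $\mu$ be proportional to the gamma distribution with shape $\gamma>1$ and mean $\gamma/\tau$. Its squared coefficient of variation is $V^2=1/\gamma$, and
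$$D(t)=(\gamma-1)\tau^{\gamma-1}(t+\tau)^{-\gamma}.\tag{10}$$

**Example 2.** Consider the mixtures $D(t)=\int\rho e^{-\rho t}\,\xi(d\rho)$, where $\xi$ ranges over the probability measures on $(0,1]$. These measures form a complete space in the total variation metric. For a residual set of $\xi$,
$$\liminf_{t\to\infty}\frac{\ln(1/D(t))}{\ln t}=1,\qquad \limsup_{t\to\infty}\frac{\ln(1/D(t))}{\ln t}=\infty.\tag{11}$$
To see this, fix an integer $j\ge1$. The set of $\xi$ for which $D(t)>t^{-1-1/j}$ at some $t>j$ is open. It is also dense, because $(1-\varepsilon)\xi+\varepsilon\delta_{1/t}$ gives $D(t)\ge\varepsilon/(et)$. The set of $\xi$ for which $D(t)<t^{-j}$ at some $t>j$ is open too. It is dense because it contains every measure supported away from zero. On the intersection of all these sets, (11) holds by (7).

## 4 Reduction to a two-dimensional boundary value problem

Attach a price $\lambda>0$ to the resource and put $\Lambda=L^\eta(\nu/\lambda)^\nu$. Write the state as $B=\Lambda b$ and its adjoint variable as $\psi/\Lambda$. The Hamiltonian system of the maximum principle then takes the form
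$$\dot b=f(t,\psi):=\Bigl(\psi^{\nu/\eta}-\frac{\alpha D(t)}{\eta\psi}\Bigr)_+,\qquad \dot\psi=-\frac{kD(t)}{b},\qquad \psi(\infty)=0,\tag{12}$$
where $z_+=\max\{z,0\}$. We will verify optimality directly, so no infinite-horizon maximum principle is needed.

A *solution* of (12) is a pair of positive, locally absolutely continuous functions that satisfy the equations almost everywhere, together with the condition at infinity. For any solution, $b$ is nondecreasing and
$$\psi(t)=k\int_t^\infty\frac{D}{b}\,du.\tag{13}$$
Define
$$\sigma(t)=\frac{\alpha D(t)}{\eta\,\psi(t)^{1/\eta}},\qquad\text{so that}\qquad \dot b=\psi^{\nu/\eta}(1-\sigma)_+.$$
With a solution on $[0,\infty)$ we associate the control
$$L^A_*=L(1-\sigma)_+,\qquad R_{1*}=\frac{(1-\alpha)D}{\lambda},\qquad R_{2*}=\frac\nu\lambda\,\psi^{1/\eta}(1-\sigma)_+.\tag{14}$$

By (13) and Tonelli's theorem, every nondecreasing, locally absolutely continuous function $x$ satisfies
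$$\int_0^\infty\psi\dot x\,dt=k\int_0^\infty\frac Db\,[x-x(0)]\,dt.\tag{15}$$
Since $\lambda R_{2*}=\nu\psi\dot b$, the initial condition and the exhaustion of the resource can be written as
$$\Lambda b(0)=B(0),\qquad \lambda S_0=1-\alpha+\nu k\int_0^\infty D\Bigl(1-\frac{b(0)}b\Bigr)dt.\tag{16}$$

The next lemma is a concavity argument of Mangasarian's type [11].

**Lemma 2.** *Let $\lambda>0$ and a solution $(b,\psi)$ on $[0,\infty)$ satisfy (16). Then (14) is an optimal control, with trajectory $B_*=\Lambda b$. Every optimal control coincides with it almost everywhere.*

**Proof.** The control (14) is bounded and satisfies (3), with equality in the integral constraint. Moreover, $(L_*^A)^\eta R_{2*}^\nu=\Lambda\dot b$, so $B_*=\Lambda b$.

Take any admissible control and put $x=B/\Lambda$. The weighted inequality of arithmetic and geometric means gives
$$\psi\dot x=\Bigl(\psi^{1/\eta}\frac{L^A}L\Bigr)^\eta\Bigl(\frac{\lambda R_2}\nu\Bigr)^\nu\le\eta\psi^{1/\eta}\frac{L^A}L+\lambda R_2,\tag{17}$$
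with equality for (14). Concavity of the logarithm gives
$$kD\ln\frac xb\le\frac{kD}b(x-b),\qquad (1-\alpha)D\ln\frac{R_1}{R_{1*}}\le\lambda(R_1-R_{1*}),$$
$$\alpha D\ln\frac{L-L^A}{L-L^A_*}\le\frac{\alpha D\,(L^A_*-L^A)}{L\min\{1,\sigma\}}\le\eta\psi^{1/\eta}\,\frac{L^A_*-L^A}L.$$
The last step is an equality if $\sigma\le1$. If $\sigma>1$, it holds because $L_*^A=0$ and $\alpha D>\eta\psi^{1/\eta}$. Adding the three inequalities and using (17), we obtain
$$D\ln\frac Y{Y_*}\le\frac{kD}b(x-b)-\psi(\dot x-\dot b)+\lambda(R_1+R_2-R_{1*}-R_{2*}).\tag{18}$$

The function $\psi\dot b$ is integrable by (15). Hence so is $\psi^{1/\eta}\le\psi\dot b+\alpha D/\eta$, and then so is $\psi\dot x$ by (17). Since $x(0)=b(0)$, identity (15) shows that the first two terms on the right of (18) are integrable and that their integrals cancel. The last term has a nonpositive integral. This proves (4).

Equality in (4) forces equality almost everywhere in each inequality used. Strict concavity then gives $R_1=R_{1*}$ and $L^A=L^A_*$, and equality in (17) gives $R_2=R_{2*}$. Every other control is therefore strictly worse than (14). $\square$

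## 5 Existence and uniqueness of an optimal control

**Theorem 1.** *For every discount function, problem (P) has an optimal control, unique up to a null set. It is given by (14), for some $\lambda$ and some solution of (12) satisfying (16). In particular,*
$$1-\alpha\le\lambda S_0\le1-\alpha+\nu k.\tag{19}$$
*If $\int_0^\infty D(t)\ln(2+t)\,dt<\infty$, this control gives $J$ a finite value and is its unique maximizer.*

**Proof.** Let $I$ be the compact interval of values of $\lambda$ allowed by (19), and let $\beta>0$ be the minimum of $B(0)/\Lambda$ over $I$. Let $\mathcal K$ be the set of continuous functions $\psi$ on $[0,\infty)$ that vanish at infinity and satisfy
$$0\le\psi(s)-\psi(t)\le\frac k\beta\int_s^tD\,du\qquad(s\le t).$$
This set is convex. By the Arzelà–Ascoli theorem and the uniform decay at infinity, it is compact in the supremum norm.

Set $f(t,0)=0$. Then $f(t,\cdot)$ is continuous on $[0,\infty)$, and $0\le f(t,\psi)\le\psi^{\nu/\eta}$. Given $(\lambda,\psi)\in I\times\mathcal K$, put
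$$b(t)=B(0)/\Lambda+\int_0^tf(u,\psi(u))\,du\ge\beta.$$
Define a new $\psi$ by (13) and a new $\lambda$ by the second equation in (16). This maps $I\times\mathcal K$ into itself, and the map is continuous by dominated convergence. Schauder's theorem gives a fixed point. At this point $\psi>0$ by (13), so Lemma 2 applies.

By (5) and (14),
$$Y_*=[(1-\theta)\Lambda b]^k\,[L\min\{1,\sigma\}]^\alpha\,[(1-\alpha)D/\lambda]^{1-\alpha}.\tag{20}$$
Since $\psi$ is bounded, we have $b(0)\le b\le C(1+t)$ and $\sigma\ge cD$. Thus $|\ln Y_*|\le C(\ln(2+t)+|\ln D|)$. Where $D\ge(2+t)^{-3}$, we have $|\ln D|\le C\ln(2+t)$. Elsewhere $D|\ln D|\le\sqrt D\le(2+t)^{-3/2}$. This proves the last assertion. $\square$

All pointwise statements below refer to the version (14) of the optimal control.

We will also use a comparison lemma of a kind familiar for convex Hamiltonian systems. In it, $D$ may be any positive nonincreasing function on $(0,\infty)$.

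**Lemma 3.** *If $(b_1,\psi_1)$ and $(b_2,\psi_2)$ solve (12) on $(0,\infty)$ with the same $D$, then $|b_1-b_2|$ is nonincreasing. In particular, $b_1-b_2$ does not change sign.*

**Proof.** The function $f$ is nondecreasing in $\psi$, and $-kD/b$ is increasing in $b$. So, while $b_1-b_2$ and $\psi_1-\psi_2$ are both positive, both are nondecreasing. If both were positive at one date, they would never fall below their values at that date. This contradicts $\psi_i(\infty)=0$.

By symmetry, $(b_1-b_2)(\psi_1-\psi_2)\le0$ everywhere. Hence $\frac{d}{dt}(b_1-b_2)^2\le0$ almost everywhere. $\square$

## 6 Analysis of the Hamiltonian system

Let $(b,\psi)$ be the solution from Theorem 1. We first bound knowledge from below. The starting point is that the ratio $b/\psi^{\nu/\eta}$ grows at least linearly, even while research is suspended. Put
$$c_0=\min\{1,\nu k/\alpha\},\qquad c_1=k^\eta/(c_0\eta).$$

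**Lemma 4.** *For all $t>0$,*
$$b(t)\ge c_0\,t\,\psi(t)^{\nu/\eta},\qquad b(t)\ge c_0k^\nu M(t),\qquad \psi(t)\le c_1\widetilde D(t)^\eta.\tag{21}$$

**Proof.** By (12),
$$\frac d{dt}\bigl(b\psi^{-\nu/\eta}\bigr)=(1-\sigma)_++\frac{\nu k}\alpha\,\sigma\ge c_0.$$
Integration gives the first inequality.

Since $\dot b\le\psi^{\nu/\eta}$ and $\psi$ decreases, for $u\ge t$ we have
$$b(u)\le b(t)+(u-t)\psi(t)^{\nu/\eta}\le b(t)\Bigl(1+\frac{u-t}{c_0t}\Bigr)\le\frac{u\,b(t)}{c_0t}.$$
Substituting in (13) gives $\psi(t)\ge kc_0t\widetilde D(t)/b(t)$. Together with the first inequality, this yields
$$b(t)^\eta\ge(c_0t)^\eta\bigl(kc_0t\widetilde D(t)/b(t)\bigr)^\nu,$$
that is, $b(t)\ge c_0k^\nu t\widetilde D(t)^\nu$. The second inequality follows because $b$ is nondecreasing.

Finally, we insert this bound in (13):
$$\psi(t)\le\frac{k^\eta}{c_0}\int_t^\infty\widetilde D(u)^{-\nu}\,\frac{D(u)}u\,du=c_1\widetilde D(t)^\eta.\qquad\square$$

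The upper bound uses the cost of research labor. Once knowledge is large compared with $M(T)$, research before $T$ can be justified only by its benefits after $T$, and Lemma 4 controls those benefits.

**Lemma 5.** *For all $T>0$ we have $b(T)\le b(0)+c_2M(T)$.*

**Proof.** For $0<t<T$, relations (13), (9) and (7) give
$$\psi(t)\le\psi(T)+\frac k{b(t)}\int_t^TD\,du\le\psi(T)+\frac{ekM(T)}{\eta\,b(t)}\,D(t)^\eta.\tag{22}$$
Put $c_3=2ek\eta^{-1}(\eta/\alpha)^\eta$, and consider a date $t<T$ with $b(t)\ge c_3M(T)$.

If $\sigma(t)\ge1$, then $f(t,\psi(t))=0$. If $\sigma(t)<1$, then $D(t)^\eta<(\eta/\alpha)^\eta\psi(t)$. The last term of (22) is then less than $\psi(t)/2$, so $\psi(t)<2\psi(T)$. In both cases, by (21),
$$f(t,\psi(t))\le(2\psi(T))^{\nu/\eta}\le(2c_1)^{\nu/\eta}\widetilde D(T)^\nu.$$
The dates under consideration form an interval ending at $T$, possibly empty. Therefore
$$b(T)\le\max\{b(0),c_3M(T)\}+(2c_1)^{\nu/\eta}\,T\widetilde D(T)^\nu,$$
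and we may take $c_2=c_3+(2c_1)^{\nu/\eta}$. $\square$

To state the outcome, define the following quantities, all explicit in the data:
$$m_0=\frac{A_0^{1-\theta}}{L^\eta S_0^\nu},\qquad m(t)=m_0+M(t),\qquad P(t)=\min\Bigl\{1,\ D(t)\Bigl(\int_t^\infty\frac Dm\,du\Bigr)^{-1/\eta}\Bigr\}.$$

**Theorem 2.** *Let $\eta<1$ and $\theta<1$. For every discount function and all $t>0$,*
$$A_*(t)^{1-\theta}\asymp A_0^{1-\theta}+L^\eta S_0^{1-\eta}\sup_{0<s\le t}\,s\Bigl(\int_s^\infty\frac{D(u)}u\,du\Bigr)^{1-\eta},\tag{23}$$
$$L-L^A_*(t)\asymp LP(t),\qquad Y_*(t)\asymp L^{\alpha+k\eta}S_0^{1-\alpha+k\nu}\,m(t)^kD(t)^{1-\alpha}P(t)^\alpha.\tag{24}$$
*The constants depend only on $\alpha,\eta,\theta,\kappa$. The factor $P$ is at most a logarithmic correction:*
$$1\ge P(t)\ge c_4\min\Bigl\{1,\frac{D(t)}{\widetilde D(t)}\Bigr\}\ge\frac{c_4}{1+\ln\frac1{tD(t)}}.\tag{25}$$

**Proof.** By (19), $\lambda\asymp1/S_0$. Hence $\Lambda\asymp L^\eta S_0^\nu$ and $b(0)\asymp m_0$. Lemmas 4 and 5, together with $b\ge b(0)$, give $b\asymp m$, which is (23).

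By (13), $\psi(t)\asymp\int_t^\infty D/m\,du$. Thus $\min\{1,\sigma\}\asymp P$, and (24) follows from (14) and (20). The last inequality of (21) and inequality (8) give (25). $\square$

**Corollary 1.**

(a) *Optimal knowledge is bounded if and only if $D(t)=O(t^{-1/\nu})$. For a mixture, this is equivalent to $\mu((0,r])=O(r^{1/\nu})$ as $r\to0$.*

(b) *If $D(t)=o(t^{-1/\nu})$, then $L^A_*=R_{2*}=0$ from some finite date on.*

(c) *Let $G=m^kD^{1-\alpha}P^\alpha$ be computed with $m_0=1$. Then $Y_*$ tends to infinity, is unbounded, is bounded away from zero, or tends to zero if and only if $G$ has the same property. None of these properties depends on $L$, $A_0$ or $S_0$.*

**Proof.** (a) By (23), knowledge is bounded exactly when $M$ is bounded. If $M$ is bounded, then $D=O(t^{-1/\nu})$ by (7). The converse follows from (6). For mixtures, use $\mu((0,r])\le eD(1/r)$ and $D(t)=t\int_0^\infty e^{-rt}\mu((0,r])\,dr$.

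(b) By (13) and (9), $\psi(t)\le kb(0)^{-1}\int_t^\infty D\,du=o(D(t)^\eta)$. Hence $\sigma\to\infty$.

(c) Changing $m_0$ changes $m$ and $P$ only by factors bounded above and away from zero. Now apply (24). $\square$

With a constant discount rate, research that has stopped never resumes [1]. For the generic mixtures of Example 2, it always does.

**Corollary 2.** *Suppose (11) holds. Then each of the sets $\{L^A_*>0\}$ and $\{L^A_*=0\}$ meets every half-line $[T,\infty)$ in a set of positive measure, and $\liminf_{t\to\infty}Y_*=0$. If in addition $k\eta>1-\alpha$, then $\limsup_{t\to\infty}Y_*=\infty$.*

**Proof.** Knowledge is unbounded by Corollary 1(a), which proves the claim about the first set.

Suppose that $\sigma<1$ almost everywhere on some half-line. There, by (21),
$$-\frac{\dot\psi}\psi=\frac{k\eta}\alpha\,\sigma\,\frac{\psi^{\nu/\eta}}b\le\frac{k\eta}{\alpha c_0t}.$$
So $\psi$ is bounded below by a multiple of a negative power of $t$. By (21) the same holds for $\widetilde D$, and by (8) it holds for $D$. This contradicts the second relation in (11).

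By (24) and (7), $Y_*\le Ct^{k\eta}D^{1-\alpha}$ for $t\ge1$. The second relation in (11) therefore gives $\liminf Y_*=0$. The first relation provides a sequence of dates along which $D=t^{-1-o(1)}$. Along it, (7), (24) and (25) give $Y_*\ge t^{k\eta-(1-\alpha)-o(1)}$. $\square$

## 7 Sustainability of optimal growth

For regular discount functions, the estimates can be sharpened to asymptotic equalities. Recall that $D$ is *regularly varying with index $-\gamma$* if $D(Ts)/D(T)\to s^{-\gamma}$ as $T\to\infty$, for every $s>0$. The use of this class in differential equations is classical; see [12].

We need three facts about regularly varying functions [5, §1.5]:

- The convergence in the definition is locally uniform on $(0,\infty)$.
- If $h$ has index $-a<0$, then $\int_t^\infty h(u)\,du/u\sim h(t)/a$.
- If $h$ has positive index and is bounded on bounded sets, then $\sup_{s\le t}h(s)\sim h(t)$.

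For $0<\gamma<1/\nu$ put
$$v=1-\gamma\nu,\qquad \bar\psi=\Bigl(\frac{kv+\alpha\gamma}{\gamma\eta}\Bigr)^\eta,\qquad \bar b=\frac k{\gamma\eta\bar\psi}.$$
If $D$ is a positive multiple of $(t+\tau)^{-\gamma}$ with $\tau\ge0$, substitution shows that (12) has the solution
$$b^\circ=\bar b\,(t+\tau)D^\nu,\qquad \psi^\circ=\bar\psi D^\eta,\qquad\text{with}\quad \sigma^\circ\equiv\frac{\alpha\gamma}{kv+\alpha\gamma}<1.\tag{26}$$
Define $\gamma_*$ and $g$ by
$$\frac1{\gamma_*}=(1-\eta)+\frac{(1-\alpha)(1-\theta)}\kappa,\qquad g=k\Bigl(1-\frac\gamma{\gamma_*}\Bigr)=kv-(1-\alpha)\gamma.$$
Note that $\gamma_*<1/\nu$.

**Theorem 3.** *Let the discount function $D$ be regularly varying with index $-\gamma$, where necessarily $\gamma\ge1$.*

(a) *If $\gamma<1/\nu$, then for some $C>0$, as $t\to\infty$,*
$$\frac{L_*^A(t)}L\to\frac{kv}{kv+\alpha\gamma},\qquad Y_*(t)\sim C\,t^kD(t)^{k/\gamma_*}.$$
*If $D$ is also a mixture, then $t\dot Y_*/Y_*\to g$.*

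(b) *If $\gamma\ge1/\nu$, then $Y_*\to0$.*

*Consequently, $Y_*\to\infty$ if $\gamma<\gamma_*$, and $Y_*\to0$ if $\gamma>\gamma_*$.*

**Proof.** We have $\widetilde D\sim D/\gamma$. In case (b), $M(t)=O(t^\varepsilon)$ for every $\varepsilon>0$, and the claim follows from (24).

In case (a), $M(t)\sim\gamma^{-\nu}tD(t)^\nu\to\infty$. By Lemmas 4 and 5 and then (13), the ratios $b/(tD^\nu)$ and $\psi/D^\eta$ lie between two positive constants for large $t$. Rescale as follows:
$$D_T(s)=\frac{D(Ts)}{D(T)},\qquad b_T(s)=\frac{b(Ts)}{TD(T)^\nu},\qquad \psi_T(s)=\frac{\psi(Ts)}{D(T)^\eta}.$$
The pair $(b_T,\psi_T)$ solves (12) with $D_T$ in place of $D$. On each compact subset of $(0,\infty)$, all three functions are bounded above and away from zero, uniformly for large $T$. Hence $b_T$ and $\psi_T$ are uniformly Lipschitz there.

Every sequence $T\to\infty$ thus has a subsequence along which $(b_T,\psi_T)$ converges locally uniformly. The limit satisfies
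$$cs^v\le b_\infty(s)\le Cs^v,\qquad cs^{-\gamma\eta}\le\psi_\infty(s)\le Cs^{-\gamma\eta}\qquad(s>0).$$
Passing to the limit in the integrated equations shows that it solves (12) with $D=s^{-\gamma}$.

By Lemma 3 and (26), $|b_\infty(s)-\bar bs^v|$ is nonincreasing. It also tends to zero as $s\to0$, so it vanishes identically. Then $\psi_\infty=\bar\psi s^{-\gamma\eta}$ by (13). The limit does not depend on the subsequence, and taking $s=1$ gives
$$b(t)\sim\bar b\,tD(t)^\nu,\qquad \psi(t)\sim\bar\psi D(t)^\eta,\qquad \sigma(t)\to\sigma^\circ.$$
The first two claims of (a) follow from (14) and (20).

Now let $D$ be a mixture, so that it is smooth and convex on $(0,\infty)$. Where $\sigma<1$, formula (20) reads $Y_*=Cb^kD\psi^{-\alpha/\eta}$, and (12) gives
$$\frac{\dot Y_*}{Y_*}=\frac{k\psi^{\nu/\eta}}b+\frac{\dot D}D.\tag{27}$$
The first term, multiplied by $t$, tends to $k\bar\psi^{\nu/\eta}/\bar b=kv+\alpha\gamma$. The convex functions $D_T$ converge to $s^{-\gamma}$, so their derivatives at $s=1$ converge, which means $t\dot D/D\to-\gamma$. Hence $t\dot Y_*/Y_*\to g$. $\square$

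In [1], growth is called sustainable if it is positive at all times. Under gamma discounting, this stronger property can also be obtained.

**Proposition 1.** *Let $D$ be given by (10), with $\gamma>1$. Then $Y_*$ tends to infinity, to a positive limit, or to zero according as $\gamma<\gamma_*$, $\gamma=\gamma_*$ or $\gamma>\gamma_*$. Suppose that $\gamma<\gamma_*$ and*
$$\frac{A_0^{1-\theta}}{L^\eta S_0^\nu}\le(1-\theta)\,\bar b\,\tau^\eta\Bigl(\frac{\nu(\gamma-1)}E\Bigr)^\nu,\qquad\text{where } E=1-\alpha+\frac{\nu kv}{\gamma\eta}.\tag{28}$$
*Then $\dot Y_*(t)/Y_*(t)\ge g/(t+\tau)>0$ for all $t\ge0$.*

Since $V^2=1/\gamma$, the first assertion contains criterion (1).

**Proof.** The first assertion follows from Theorem 3. For the second, note that
$$b(0)=\frac{m_0}{1-\theta}\Bigl(\frac{\lambda S_0}\nu\Bigr)^\nu,\qquad b^\circ(0)=\bar b\,\tau^\eta(\gamma-1)^\nu.$$
Suppose $b(0)>b^\circ(0)$. Then $b\ge b^\circ$ by Lemma 3, and $\psi\le\psi^\circ$ by (13). Since $f$ is nondecreasing in $\psi$,
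$$\lambda S_0=1-\alpha+\nu\int_0^\infty\psi f(t,\psi)\,dt\le1-\alpha+\nu\int_0^\infty\psi^\circ\dot b^\circ\,dt=E.$$
Together with (28), this gives $b(0)\le b^\circ(0)$, a contradiction.

Hence $b(0)\le b^\circ(0)$. It follows that $b\le b^\circ$, $\psi\ge\psi^\circ$ and $\sigma\le\sigma^\circ<1$ at all dates. Formula (27) now gives $(t+\tau)\dot Y_*/Y_*\ge kv+\alpha\gamma-\gamma=g$. $\square$

Finally, we show that mixtures of ordinary exponential discounting can justify as much long-run growth as the technology permits. Condition (ii) below is the counterpart for this model of Solow's feasibility condition [14].

**Theorem 4.** *Fix the technology and $L,A_0,S_0$.*

(a) *If an admissible control has nondecreasing output $Y$, then there is a mixture $D$ for which $Y_*(t)/Y(t)\to\infty$.*

(b) *The following conditions are equivalent:*

- (i) *some admissible control has $\inf Y>0$;*
- (ii) *$\kappa\eta>(1-\alpha)(1-\theta)$;*
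- (iii) *for some discount function (10), $\dot Y_*>0$ at all dates and $Y_*\to\infty$.*

**Proof.** Take any admissible control. For $j\ge0$ put
$$r_j=\int_{2^j}^{2^{j+1}}(R_1+R_2)\,dt,\qquad a_j=2^{-j\eta}+\sum_{i=0}^j2^{-(j-i)\eta}r_i.$$
Then $\sum a_j<\infty$, and $r_i\le2^{(j-i)\eta}a_j$ for $i\le j$. By (5) and Hölder's inequality,
$$B(2^{j+1})\le B(1)+L^\eta\sum_{i=0}^j2^{i\eta}r_i^\nu\le C\,2^{j\eta}a_j^\nu.$$
There is a date $t_j\in[2^j,2^{j+1}]$ with $R_1(t_j)\le2^{-j}a_j$. At that date,
$$Y(t_j)\le C\,2^{j(k\eta-1+\alpha)}\,a_j^{k\nu+1-\alpha}.\tag{29}$$

(a) Choose positive numbers $\omega_j\to\infty$ with $\sum\omega_ja_j<\infty$, and set
$$D(t)=C(1+t)^{-1/2}\sum_{j\ge0}\omega_ja_j2^{-j/2}e^{-t/2^j}.$$
This function is bounded and integrable, and we choose $C$ to normalize it. It is a mixture, because each term is a multiple of the Laplace transform of a shifted gamma distribution.

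Since $(1+t)^{1/2}D(t)$ decreases, $\widetilde D\le3D$ on $[1,\infty)$. So $P$ is bounded away from zero there by (25). For $j\ge1$ and $2^{j-1}\le t\le2^j$, we have $D(t)\ge c\,2^{-j}\omega_ja_j$. By (7), $M(t)\ge c\,2^{j\eta}(\omega_ja_j)^\nu$. Also $Y(t)\le Y(t_j)$, since $Y$ is nondecreasing. Now (24) and (29) give
$$Y_*(t)/Y(t)\ge c\,\omega_j^{k\nu+1-\alpha}\to\infty.$$

(b) If (ii) fails, then $k\eta\le1-\alpha$, and (29) gives $Y(t_j)\to0$. Thus (i) implies (ii).

Condition (ii) says that $\gamma_*>1$. Choose $\gamma\in(1,\gamma_*)$, and then choose $\tau$ so large that (28) holds. Proposition 1 gives (iii). Clearly (iii) implies (i). $\square$

## 8 Summary

For $\eta<1$ and $\theta<1$, Theorem 2 determines optimal knowledge and output, up to constant factors, for every positive, nonincreasing, integrable discount function. When $D(t)\sim Ct^{-\gamma}$ with $\gamma>1$, the long-run outcomes are as follows.

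| Tail exponent | Knowledge | Output |
|---|---|---|
| $\gamma<\gamma_*$ | unbounded | tends to infinity |
| $\gamma=\gamma_*$ | unbounded | tends to a positive limit |
| $\gamma_*<\gamma<1/(1-\eta)$ | unbounded | tends to zero |
| $\gamma=1/(1-\eta)$ | bounded | tends to zero |
| $\gamma>1/(1-\eta)$ | constant from a finite date on | tends to zero |

In the first three rows, the share of researchers tends to a positive limit. Output grows without bound exactly when this limit exceeds $1-\alpha$, the resource's share in production.

For illustration, let $\alpha=0.9$, $\eta=0.95$, $\theta=0.5$ and $\kappa=1$. With any constant discount rate, however small, output tends to zero [1]. Now let the rate be gamma distributed, with a standard deviation equal to half its mean. However large that mean is, output eventually grows like $t^{1.2}$, and the share of researchers tends to $4/13$.

The growth obtained is polynomial, and (29) shows that no admissible nondecreasing output can grow faster than polynomially. The results rely on logarithmic utility and on weights attached to calendar dates. We have not treated the boundary cases $\eta=1$ and $\theta=1$. When $\limsup t^{1/(1-\eta)}D(t)$ is positive and finite, we have shown that knowledge is bounded, but have not determined whether research ends at a finite date.
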